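# A Direct Proof of the Relative Loss Bound for Temporal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth bounded the relative loss of their temporal least squares (TLS) algorithm by reducing the problem to on-line linear regression, with a limiting argument for the unregularized case. We prove their theorem directly. In each trial we evaluate the cumulative loss at one point of the segment between the weight vector of TLS and the best weight vector in hindsight. The proof needs no regression bound, no update formula for inverse matrices and no limits. Moving the point along the segment gives the best possible constant in the theorem and a bound for unclipped predictions. Without clipping, the original bound remains valid exactly when the discount rate is at most 2/3.

**Keywords:** temporal-difference learning, on-line learning, relative loss bounds, least squares

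## 1. Introduction

To evaluate a policy in reinforcement learning, one has to predict a discounted sum of signals that have not yet arrived. The quantity being predicted is never revealed in full, and this separates the task from ordinary regression.

We use the model of Schapire and Warmuth (1996) and Forster and Warmuth (2003). In each trial $t=1,2,\dots$ the learner

- sees an *instance* $x_t\in\mathbb R^n$,
- announces a *prediction* $\hat y_t\in\mathbb R$,
- is told a *reinforcement signal* $r_t\in\mathbb R$.

Given a discount rate $\gamma\in[0,1)$, the target of the prediction is the *outcome*

$$y_t=\sum_{s=t}^{\infty}\gamma^{s-t}r_s. \tag{1.1}$$

For a fixed $a\ge0$, the *relative loss* after $T$ trials is

$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{w\in\mathbb R^n}\Big(\sum_{t=1}^T(y_t-w\cdot x_t)^2+a\|w\|^2\Big). \tag{1.2}$$

The main result of Forster and Warmuth (2003, Theorem 6.1) concerns their TLS algorithm. It states that whenever all outcomes lie in $[-Y,Y]$,

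$$R_T\le Y^2\Big(1+\frac{4\gamma}{1-\gamma}\Big)\sum_{t=1}^Tx_t'A_t^+x_t,\qquad\text{where } A_t=aI+\sum_{s=1}^tx_sx_s'. \tag{1.3}$$

Here a prime denotes transposition and $A_t^+$ is the pseudoinverse of $A_t$.

We give a short, self-contained proof of (1.3) for all $a\ge0$ and $\gamma\in[0,1)$. The idea is to start from the weight vector of TLS and move a fraction $\gamma$ of the way towards the best weight vector for the first $t$ trials. The suboptimality of the resulting point gives the term $1$ in (1.3), and the distance moved gives the term $4\gamma/(1-\gamma)$.

Section 2 contains the linear algebra, Section 3 discusses earlier work, and Section 4 recalls the algorithm. The proof is in Section 5 and relies only on Sections 2 and 4. The later sections are supplements: Section 6 treats episodes and Section 7 shows that our constants are optimal.

## 2. Notation and preliminaries

Let $V_t$ be the range of $A_t$. It equals $\mathbb R^n$ if $a>0$. It equals $\operatorname{span}\{x_1,\dots,x_t\}$ if $a=0$, since the kernel of $A_t$ then consists of the vectors orthogonal to $x_1,\dots,x_t$. On $V_t$ the map $A_t$ is positive definite with inverse $A_t^+$. Thus $\langle u,v\rangle_t=u'A_t^+v$ is an inner product on $V_t$, and we write $\|\cdot\|_t$ for its norm. We abbreviate

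$$H_T=\sum_{t=1}^T\|x_t\|_t^2=\sum_{t=1}^Tx_t'A_t^+x_t,\qquad m=\frac1{1-\gamma}.$$

For $b\in V_t$ and $w\in\mathbb R^n$, completing the square gives

$$w'A_tw-2b\cdot w=(w-A_t^+b)'A_t(w-A_t^+b)-\|b\|_t^2. \tag{2.1}$$

We need two consequences. First, $\|b\|_t^2=\max_w(2b\cdot w-w'A_tw)$. Since $w'A_tw$ is nondecreasing in $t$,

$$\|x_s\|_t\le\|x_s\|_s\qquad\text{for } s\le t. \tag{2.2}$$

Second, let

$$F_t(w)=a\|w\|^2+\sum_{s=1}^t(y_s-w\cdot x_s)^2,\qquad L_t=\inf_wF_t(w),\qquad b_t=\sum_{s=1}^ty_sx_s.$$

Then $L_0=0$, and $L_T$ is the infimum in (1.2). Up to an additive constant, $F_t(w)$ is the left side of (2.1) with $b=b_t$. Hence $F_t$ is minimized at $A_t^+b_t$, and

$$F_t\big(A_t^+(b_t-d)\big)=L_t+\|d\|_t^2\qquad\text{for } d\in V_t. \tag{2.3}$$

## 3. Known relative loss bounds

### 3.1. Linear regression

For $\gamma=0$ the model is on-line linear regression. Vovk (1997) and Azoury and Warmuth (2001) proved logarithmic bounds for the predictions $b_{t-1}'A_t^{-1}x_t$ with $a>0$. Orabona (2019) derives such a bound from the theory of follow-the-regularized-leader algorithms, and Gaillard et al. (2019) give a dedicated analysis for $a=0$. Jacobsen and Cutkosky (2024) and Pai and Zheng (2026) let the learner use a guess of the current outcome, with all earlier outcomes known. Qiu, Esposito, and Zhang (2025) analyze a clipped variant for outcomes that arrive late.

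Charging the loss of a weight vector to the increment $L_t-L_{t-1}$, as we do below, is a standard device. It underlies the be-the-leader lemma (Kalai & Vempala, 2005) and its sharper forms (McMahan, 2017; Orabona, 2019).

### 3.2. Temporal-difference learning

Schapire and Warmuth (1996) proved worst case bounds for a variant of the first order algorithm of Sutton (1988). Li (2008) made a related analysis of residual gradient methods.

The only proof of (1.3) that we know of is the original one, which has three stages.

1. An exact formula for the relative loss of Vovk's predictions with $a>0$ is quoted from Azoury and Warmuth (2001) and Forster (1999).
2. The formula is extended to $a=0$ by a limit. This uses the Sherman–Morrison formula, a case distinction on whether $x_t$ enlarges the span of the instances, and an appendix of four lemmas and a corollary on pseudoinverses.
3. Two more lemmas bound the distance between Vovk's predictions and those of TLS. Clipping turns this into a bound on the difference of the losses.

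Our proof does not pass through Vovk's predictions. The one-line inequality (5.3) takes the place of the first two stages, and Lemma 5.1 takes the place of the two lemmas of the third. From Forster and Warmuth we keep the identity (4.2), which they use to motivate the algorithm, the monotonicity (2.2), and the Lipschitz estimate for the clipped loss. All three are proved here. The new ingredient is the choice of the point $v_t$ in (5.2).

## 4. The TLS algorithm

TLS replaces each outcome in $b_t$ by the part of the sum (1.1) that is known before trial $t$. It computes

$$\tilde b_{t-1}=\sum_{s=1}^{t-1}\Big(\sum_{k=s}^{t-1}\gamma^{k-s}r_k\Big)x_s,\qquad p_t=\tilde b_{t-1}'A_t^+x_t, \tag{4.1}$$

and predicts $\hat y_t=C_Y(p_t)$, where $C_Y(p)$ is the point of $[-Y,Y]$ nearest to $p$.

By (1.1), the missing part of $y_s$ is $\gamma^{t-s}y_t$ for every $s\le t$. Therefore

$$b_t=\tilde b_{t-1}+y_tz_t,\qquad\text{where } z_t=\sum_{s=1}^t\gamma^{t-s}x_s\in V_t. \tag{4.2}$$

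The vector $z_t$ is the usual eligibility trace.

## 5. Relative loss bounds for the TLS algorithm

We first compare the traces with the instances.

**Lemma 5.1.** $\displaystyle\sum_{t=1}^T\|z_t\|_t^2\le m^2H_T$.

**Proof:** The triangle inequality and (2.2) give

$$\|z_t\|_t\le\sum_{j=0}^{t-1}\gamma^j\|x_{t-j}\|_{t-j}.$$

Regard the right side as a vector in $\mathbb R^T$ indexed by $t$. It is a sum, with weights $\gamma^j$, of shifted and truncated copies of $(\|x_t\|_t)_{t\le T}$. Each copy has Euclidean norm at most $\sqrt{H_T}$, so the sum has norm at most $m\sqrt{H_T}$. □

**Theorem 5.1.** *Let $\gamma\in[0,1)$ and $a\ge0$. Let the instances and reinforcement signals be arbitrary, subject to $|y_t|\le Y$ for all $t$. Then for every $T$ and every $\theta\in[0,1]$, the TLS algorithm satisfies*

$$R_T\le\big(\theta^2m^2+4(1-\theta)m\big)\,Y^2H_T. \tag{5.1}$$

*For $\theta=1-\gamma$ this is the bound (1.3) of Forster and Warmuth.*

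**Proof:** Consider the weight vector

$$v_t=A_t^+(b_t-\theta y_tz_t). \tag{5.2}$$

Since $L_{t-1}\le F_{t-1}(v_t)$,

$$L_{t-1}+(y_t-v_t\cdot x_t)^2\;\le\;F_t(v_t)\;\overset{(2.3)}{=}\;L_t+\theta^2y_t^2\|z_t\|_t^2. \tag{5.3}$$

By (4.2), the prediction of $v_t$ is

$$v_t\cdot x_t=p_t+(1-\theta)\,y_t\langle z_t,x_t\rangle_t. \tag{5.4}$$

As $|y_t|\le Y$, the function $p\mapsto(y_t-C_Y(p))^2$ is at most $(y_t-p)^2$. It is also $4Y$-Lipschitz, because $C_Y$ is $1$-Lipschitz and $|y_t-C_Y(p)|\le2Y$. Hence

$$
\begin{aligned}
(y_t-\hat y_t)^2&\le(y_t-v_t\cdot x_t)^2+4Y\,|v_t\cdot x_t-p_t|\\
&\le L_t-L_{t-1}+\theta^2Y^2\|z_t\|_t^2+4(1-\theta)Y^2\|z_t\|_t\|x_t\|_t,
\end{aligned}
$$

where the second step uses (5.3), (5.4) and the Cauchy–Schwarz inequality.

Now sum over $t$. The differences $L_t-L_{t-1}$ add up to $L_T$. Lemma 5.1 gives $\sum_t\|z_t\|_t^2\le m^2H_T$, and with Cauchy–Schwarz also $\sum_t\|z_t\|_t\|x_t\|_t\le mH_T$. This proves (5.1). □

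The parameter $\theta$ belongs to the analysis only. At $\theta=0$ the vector $v_t$ is the best one in hindsight, and (5.1) is a be-the-leader bound with constant $4m$. At $\theta=1$ it is the weight vector of TLS, and the constant is $m^2$. For $\gamma>2/3$ both exceed the constant $4m-3$ of (1.3), which is why we need an intermediate point.

### 5.1. A smaller constant and unclipped predictions

Forster and Warmuth (2003, Section 10) asked whether clipping is needed, and suggested that a direct proof might avoid it. Part (ii) below, together with Theorem 7.1, gives an answer.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1:*

(i) *The TLS algorithm satisfies $R_T\le c(\gamma)Y^2H_T$, where*

$$c(\gamma)=\begin{cases}1/(1-\gamma)^2,&\gamma\le1/2,\\[2pt] 4\gamma/(1-\gamma),&\gamma\ge1/2.\end{cases}$$

(ii) *The unclipped predictions $\hat y_t=p_t$, which do not depend on $Y$, satisfy*

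$$R_T\le\sum_{t=1}^Ty_t^2\|z_t\|_t^2\le\frac{Y^2H_T}{(1-\gamma)^2}.$$

**Proof:** For (i), put $\theta=\min\{1,2/m\}$ in (5.1). For (ii), put $\theta=1$, so that $v_t\cdot x_t=p_t$. Then sum (5.3) over $t$ and apply Lemma 5.1. □

For every $\gamma>0$, the constant $c(\gamma)$ is strictly smaller than the one in (1.3). Part (ii) charges the learner for the squared error of its estimate of $b_t$. In this respect it resembles the bounds for optimistic learning with delayed feedback (Flaspohler et al., 2021).

### 5.2. Worst case relative loss bound

All of these bounds become logarithmic in $T$ through a standard estimate (see Azoury & Warmuth, 2001), which we include for completeness.

**Lemma 5.2.** *If $a>0$ and $\|x_t\|\le X$ for $t\le T$, then*

$$H_T\le\ln\det(A_T/a)\le n\ln\Big(1+\frac{TX^2}{an}\Big).$$

**Proof:** From $A_{t-1}=A_t-x_tx_t'$ we get $\det A_{t-1}=(1-\|x_t\|_t^2)\det A_t$. Thus $\|x_t\|_t^2\le\ln(\det A_t/\det A_{t-1})$, and summing gives the first inequality. The second is the inequality of arithmetic and geometric means for the eigenvalues of $A_T/a$, whose sum is at most $n+TX^2/a$. □

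## 6. Episodic learning

Now let $\gamma\in[0,1]$, and divide the trials into consecutive episodes. The episode containing $t$ runs from $\mathrm{start}(t)$ to $\mathrm{end}(t)$. The outcomes and the episodic TLS algorithm are given by

$$y_t=\sum_{s=t}^{\mathrm{end}(t)}\gamma^{s-t}r_s,\qquad z_t=\sum_{s=\mathrm{start}(t)}^t\gamma^{t-s}x_s,\qquad\tilde b_t=\sum_{k=1}^tr_kz_k,$$

with predictions $C_Y(\tilde b_{t-1}'A_t^+x_t)$ as before.

**Theorem 6.1.** *If $a\ge0$, all outcomes lie in $[-Y,Y]$, and no episode has more than $\ell$ trials, then (5.1) holds with $m=1+\gamma+\dots+\gamma^{\ell-1}$.*

**Proof:** The coefficient of $x_s$ in $\tilde b_{t-1}$ is $y_s$ for $s<\mathrm{start}(t)$, and $y_s-\gamma^{t-s}y_t$ for $\mathrm{start}(t)\le s\le t$. So $b_t=\tilde b_{t-1}+y_tz_t$ still holds. In the proof of Lemma 5.1 only shifts $j<\ell$ occur, so the lemma holds with the new $m$. The proof of Theorem 5.1 now applies unchanged. □

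The choice $\theta=1/m$ gives the constant $1+4(\gamma+\dots+\gamma^{\ell-1})$ of Forster and Warmuth (2003, Theorem 7.1).

## 7. Lower bounds

Neither constant in Corollary 5.1 can be reduced. In the example below, many tiny instances first move the weight vector while adding almost nothing to $H_T$. Then the outcomes change sign.

**Theorem 7.1.** *Fix $\gamma\in[0,1)$, $a>0$, $Y>0$ and $n=1$. Consider the supremum of $R_T/(Y^2H_T)$ over all $T$ and all sequences with outcomes in $[-Y,Y]$ and $H_T>0$. It equals $c(\gamma)$ for TLS, and $1/(1-\gamma)^2$ for the unclipped predictions.*

**Proof:** Corollary 5.1 gives the upper bounds. For the lower bounds we may rescale so that $Y=1$. We may also choose $a>0$ freely, because multiplying the instances by $\lambda>0$ and $a$ by $\lambda^2$ changes none of $p_t$, $L_T$ and $H_T$.

Let $m=1/(1-\gamma)$ and $m_j=1+\gamma+\dots+\gamma^{j-1}$, so that $1\le m_j\le j$ and $m_j\to m$. Put $\rho=\min\{m,2\}$ in the clipped case and $\rho=m$ in the unclipped case, and let $q=\rho-1\ge0$. For positive integers $N$ and $M$, let $T=N+M$, $\varepsilon=qa/N$ and

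$$(x_t,y_t)=\begin{cases}(\varepsilon,1),&t\le N,\\(1,-1),&N<t\le T,\\(0,0),&t>T.\end{cases}$$

The signals $r_t=y_t-\gamma y_{t+1}$ produce these outcomes. We let $N$, $a$ and $M$ tend to infinity, in this order.

For $t\le N$, (4.2) gives

$$0\le p_t=\frac{\varepsilon^2(t-m_t)}{a+t\varepsilon^2}\le\frac{\varepsilon^2(t-1)}{a}.$$

With or without clipping, the loss in such a trial is at least $1-2p_t$. So the first $N$ trials cost at least $N-q^2a$. They add at most $N\varepsilon^2/a$ to $H_T$, which tends to $0$ as $N\to\infty$.

For $t=N+j$ with $1\le j\le M$, we have $b_t=qa-j$, while $z_t\to m_j$ and $A_t\to a+j$ as $N\to\infty$. Hence

$$p_t\to\frac{qa-j+m_j}{a+j}\in[-1,q].$$

In the clipped case $q\le1$, so clipping does not affect this limit. Furthermore, by (2.1),

$$L_T-(N-q^2a)=q^2a+M-\frac{(qa-M)^2}{A_T}\;\to\;\frac{\rho^2aM}{a+M}.$$

Combining these facts and expanding in $1/a$ for fixed $M$, we obtain

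$$\liminf_{N\to\infty}R_T\ge\sum_{j=1}^M\Big(\frac{\rho a+m_j}{a+j}\Big)^2-\frac{\rho^2aM}{a+M}=\frac1a\sum_{j=1}^M(2\rho m_j-\rho^2)+O(a^{-2}),$$

$$\lim_{N\to\infty}H_T=\sum_{j=1}^M\frac1{a+j}=\frac Ma+O(a^{-2}).$$

Letting $a\to\infty$ and then $M\to\infty$ shows that the supremum is at least $2\rho m-\rho^2$. This equals $c(\gamma)$ for $\rho=\min\{m,2\}$, and $m^2$ for $\rho=m$. □

Since $m^2\le4m-3$ exactly when $1\le m\le3$, the unclipped predictions satisfy (1.3) for all $a$ and all admissible sequences if and only if $\gamma\le2/3$.

## 8. Conclusion and open problems

The theorem of Forster and Warmuth follows from one evaluation of the cumulative loss per trial and the triangle inequality for the traces. The same computation covers singular matrices, episodes and unclipped predictions, and it gives the optimal constants in front of $Y^2H_T$.

The sequences in Theorem 7.1 have small $H_T$, so they do not determine the best coefficient of $\ln T$ for bounded instances as $T\to\infty$. We leave that question open, both for TLS and for arbitrary on-line algorithms.

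## References

Azoury, K., & Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning, 43*, 211–246.

Flaspohler, G., Orabona, F., Cohen, J., Mouatadid, S., Oprescu, M., Orenstein, P., & Mackey, L. (2021). Online learning with optimism and delay. arXiv:2106.06885.

Forster, J. (1999). On relative loss bounds in generalized linear regression. In *Proceedings of the Twelfth International Symposium on Fundamentals of Computation Theory* (pp. 269–280).

Forster, J., & Warmuth, M. K. (2003). Relative loss bounds for temporal-difference learning. *Machine Learning, 51*, 23–50.

Gaillard, P., Gerchinovitz, S., Huard, M., & Stoltz, G. (2019). Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *Algorithmic Learning Theory*. arXiv:1805.11386.

Jacobsen, A., & Cutkosky, A. (2024). Online linear regression in dynamic environments via discounting. arXiv:2405.19175.

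Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences, 71*, 291–307.

Li, L. (2008). A worst-case comparison between temporal difference and residual gradient with linear function approximation. In *Proceedings of the Twenty-Fifth International Conference on Machine Learning* (pp. 560–567).

McMahan, H. B. (2017). A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research, 18*. arXiv:1403.3465.

Orabona, F. (2019). *Online learning: A modern introduction using convex optimization*. arXiv:1912.13213.

Pai, C.-F., & Zheng, Y. (2026). Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.

Qiu, H., Esposito, E., & Zhang, M. (2025). Exploiting curvature in online convex optimization with delayed feedback. arXiv:2506.07595.

Schapire, R. E., & Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning, 22*, 95–121.

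Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning, 3*, 9–44.

Vovk, V. (1997). Competitive on-line linear regression. Technical Report CSD-TR-97-13, Royal Holloway, University of London.
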